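# AN ARITHMETIC LAW FOR GRADIENT REVERSAL IN NON-EXPANSIVE LOOPED NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A looped network runs a shared module for $C$ cycles, and truncated backpropagation keeps the gradient contributions of the last $k$. We ask whether keeping more cycles protects against gradient reversal. We assume that the contributions are non-expansive, a condition on their Gram matrix that requires no decay. The worst angle between the truncated and full gradients is then exactly $\pi(1-\gcd(k,C)/C)$. Omitting one cycle can therefore be as bad as omitting all but one, and $k=C/2$ is the only proper truncation that always descends. Repeating the retained contributions periodically gives an angle of at most $\pi(1-1/\lceil C/k\rceil)$, while no fixed weighting of them guarantees less than $\pi(1-k/C)$. We also classify all weightings that never reverse the gradient. For loops on a compact Lie group, Langevin training with twice the half-window gradient has exactly the Gibbs law of full backpropagation and converges at least as fast. On a nonabelian group, no other proper window has this property. In a normalized hierarchical loop, omitting only the first of $C\ge3$ groups can destabilize a zero-loss solution.

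## 1 Introduction

Looped networks gain depth by applying one module many times, and they are often trained by differentiating only the last few applications (Williams & Peng, 1990). Existing recipes keep the final step (Wang et al., 2025), a fixed number of loops (Geiping et al., 2025), or about half of the mean depth (Prairie et al., 2026). The usual error bounds improve as this window grows, which suggests that a longer window is always safer.

Anonymous (2027) showed that the truncated gradient can point almost opposite to the full gradient in a normalized hierarchical loop. That paper omits the first of $C$ low-level groups and varies the number $m$ of iterations per group. Near its critical set, the reversal region shrinks exponentially in $m$. It also shows that differences between cycle contributions can survive as $m\to\infty$, and that descent follows if the contributions agree and the encoder is fixed.

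Its mask has two readings. For $C=2$ it keeps half of the groups, and for large $C$ it keeps almost all of them. This leads to our question: **how does the severity of reversal depend on the number of cycles kept?**

Severity turns out to depend on a greatest common divisor. With eight non-expansive cycles, keeping four always gives descent. Keeping six allows angles up to $135^\circ$, and keeping seven allows angles up to $157.5^\circ$.

We prove three groups of results. ♠ **Exact angles.** We find the worst angle of every window, and the best angle achievable by reweighting it, up to the rounding of $C/k$. ♥ **All safe masks.** We characterize the real weights, binary masks, and random windows that never reverse the gradient. ♣ **Training.** On a compact group, omitting half of the cycles leaves the stationary law of Langevin training unchanged. In the normalized loop, omitting a single group can make an exact solution unstable.

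## 2 Preliminaries

### 2.1 Forward computation and contributions

The network computes $h_i=T_\theta(h_{i-1})$ for $i=1,\dots,C$, where $C\ge2$. The objective $F(\theta)$ is an expected loss of $h_C$, and the encoder is fixed. In a hierarchical loop, a cycle consists of a low-level group and a high-level update, and $\theta$ is the block affected by truncation.

Give each cycle its own copy of $\theta$. The contribution $c_i$ is the gradient of $F$ in copy $i$, evaluated where the copies agree. We index contributions by their lag from the output:
$$u_j=c_{C-j}\quad(0\le j<C),\qquad g_{\mathrm F}=\nabla F=\sum_j u_j .$$

### 2.2 Masks and alignment

A *mask* is a vector $w\in\mathbb R^C$ with mean $\bar w$. Its gradient and alignment are
$$g_w=\sum_j w_ju_j,\qquad D_w=\langle g_{\mathrm F},g_w\rangle .$$
We identify $w$ with the polynomial $w(z)=\sum_j w_jz^j$. The *window* of length $k$ is $S_k(z)=1+\dots+z^{k-1}$. Its gradient is $g_{\mathrm T,k}$, with $g_{\mathrm T,0}=0$. The *symbol* of a mask is $\sigma_w=w/S_C$.

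### 2.3 Non-expansive contributions

**Assumption 2.1** (Non-expansive contributions). For all scalars $a_0,\dots,a_{C-2}$,
$$Q(a):=\Big\|\sum_j a_ju_j\Big\|^2-\Big\|\sum_j a_ju_{j+1}\Big\|^2\ \ge\ 0. \tag{1}$$
The contributions are *isometric* if $Q\equiv0$.

Thus moving a combination of contributions one cycle earlier does not lengthen it. Real and complex scalars give the same condition. For any network and task, it can be checked from the $C\times C$ Gram matrix of the contributions.

The assumption is equivalent to $u_j=R^ju_0$ for some linear $R$ with $\|R\|\le1$. Indeed, (1) makes $u_j\mapsto u_{j+1}$ a well-defined contraction on the span of $u_0,\dots,u_{C-2}$, and we extend it by zero. The map $R$ may depend on the parameters and data, and need not be normal.

Four families satisfy the assumption.

1. **Affine loops** $h\leftarrow R^\top h+\theta$ with $\|R\|\le1$. With squared loss, these realize every sequence satisfying (1).
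2. **Nonlinear loops started at a detached fixed point**, provided $JVV^\top J^\top\preceq VV^\top$. Here $J$ and $V$ are the state and parameter Jacobians, and $u_j=V^\top(J^\top)^j\lambda$ for the loss adjoint $\lambda$.
3. **Orthogonal and unitary loops**, at all parameters and for all tasks (Section 4.1).
4. **The normalized loop** of Anonymous (2027), at scaled rotations and $m=\infty$ (Section 4.2).

For $w\ne0$, the *worst angle* $\Theta(w)$ is the supremum of $\angle(g_{\mathrm F},g_w)$ over sequences satisfying (1), in any dimension, with both gradients nonzero. A mask is *safe* if $D_w\ge0$ for every sequence satisfying (1).

The *planar sequence* $u_j=z^j\in\mathbb C\cong\mathbb R^2$ satisfies (1) when $|z|\le1$. For this sequence,
$$D_w=\operatorname{Re}\big(w(z)\overline{S_C(z)}\big),\qquad \angle(g_{\mathrm F},g_w)=|\operatorname{Arg}\sigma_w(z)|. \tag{2}$$

## 3 An Arithmetic Law for the Worst Angle

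We first bound the angle for a sum of windows. This bound gives the exact law for one window and a nearly optimal correction. We then determine which masks avoid reversal altogether. Proofs are in Appendix A.

### 3.1 Windows that add up to a multiple of the depth

**Proposition 3.1** (Sums of windows). *Let $n\ge2$, and let $k_1,\dots,k_n\in\{1,\dots,C\}$ have a sum divisible by $C$. Then*
$$\Theta(S_{k_1}+\dots+S_{k_n})\le\pi(1-1/n).$$

A planar sequence has zero full gradient when $z$ is a $C$-th root of unity other than $1$. Near such a point, the full gradient turns quickly while the masked gradient barely moves. Divisibility forces $\prod_i z^{k_i}=1$ there, which restricts the direction of the masked gradient. An operator inequality carries the resulting bound to every dimension.

### 3.2 More cycles can allow a larger angle

**Theorem 3.2** (Exact angle of a window). *For $1\le k<C$,*
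$$\Theta(S_k)=\pi\Big(1-\frac{\gcd(k,C)}{C}\Big). \tag{3}$$
*The supremum is approached by planar rotations and by strictly contractive planar loops. In particular, the window is safe if and only if $k=C/2$.*

The first-group mask has $k=C-1$, so its worst cosine is $-\cos(\pi/C)$. It is safe for two cycles and for no larger number. Its worst cosine tends to $-1$ as the omitted fraction tends to zero. The extreme examples have a small full gradient, so (3) measures the severity of reversal and not its frequency.

The constant in $\|R\|\le1$ is sharp. If the entries of $w$ are not all equal, then $\sigma_w$ has a pole on the unit circle and takes negative real values arbitrarily near it. Allowing $\|R\|\le1+\varepsilon$ therefore permits exactly opposite gradients for every such mask. Decreasing norms cannot replace (1) either: the scalar sequence $(1,-0.9,-0.9,-0.9)$ reverses the half window.

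### 3.3 A correction that is optimal up to rounding

Write $C=ak+r$ with $0\le r<k$. The *periodic completion* replaces each omitted contribution by the retained one with the same lag modulo $k$:
$$g_{\mathrm{per},k}=\sum_{j=0}^{C-1}u_{j\bmod k}=a\,g_{\mathrm T,k}+g_{\mathrm T,r}. \tag{4}$$
It needs one backward pass through $k$ cycles and no information about the data distribution.

**Theorem 3.3** (Best use of a window). *Let $1\le k<C$. Every nonzero real mask supported on the last $k$ cycles satisfies*
$$\Theta(w)\ge\max\{\pi/2,\ \pi(1-k/C)\}.$$
*The periodic completion has worst angle at most $\pi(1-1/\lceil C/k\rceil)$. It is therefore optimal whenever $k$ divides $C$ or $k\ge C/2$.*

For coprime $k$ and $C$, the correction increases the guaranteed distance from exact reversal by a factor of at least $k/2$. No fixed weighting of fewer than half of the cycles is safe, even with negative weights. For the first-group mask, (4) simply counts the last group twice.

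### 3.4 All masks that never reverse

Call $w$ a *mirror mask* if $w_j+w_{C-1-j}=2\bar w$ for all $j$. Such a mask has a unique expansion
$$w_j=\bar w+\sum_{l=1}^{\lfloor C/2\rfloor}b_l\sin\frac{\pi l(2j+1)}{C}. \tag{5}$$

**Theorem 3.4** (Classification of safe masks).

(a) *$D_w\ge0$ for all isometric contributions if and only if $w$ is a mirror mask with $\bar w\ge0$. For these contributions, $D_w=\bar w\|g_{\mathrm F}\|^2$.*

(b) *A mask is safe if and only if it is a mirror mask with $\bar w\ge0$ and all $b_l\ge0$. Under (1), it then satisfies $D_w\ge\bar w\|g_{\mathrm F}\|^2$.*

(c) *The nonconstant safe masks with entries in $\{0,1\}$ are exactly those that keep the last $d$ cycles, omit the preceding $d$, and continue alternately, where $2d$ divides $C$.*

(d) *The expected mask of a random window $K\in\{0,\dots,C\}$ is safe if and only if $\Pr(K=k)=\Pr(K=C-k)$ for $0<k<C$.*

In particular, under Assumption 2.1,
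$$\langle g_{\mathrm F},\,g_{\mathrm T,k}+g_{\mathrm T,C-k}\rangle\ \ge\ \|g_{\mathrm F}\|^2, \tag{6}$$
with equality for isometric contributions. For $k\ge C/2$, the periodic completion thus decreases the loss to first order at least as fast as the full gradient.

## 4 What Does the Omitted Half Change in Training?

A descent direction can still bias the outcome of noisy training. We now show that, on a compact group, the half window introduces no stationary bias. We then return to the normalized loop. Proofs are in Appendix B.

### 4.1 An exact stationary law from half of the backward pass

Let $G$ be a compact connected Lie group with a bi-invariant metric. Each cycle applies the shared parameter $W\in G$, so
$$F(W)=L(W^C)$$
for a smooth function $L$. This covers orthogonal and unitary recurrences without input injection, with any fixed smooth encoder, head, and loss.

At temperature $\tau>0$, Langevin training with mask $w$ is the diffusion with generator $\tau\Delta-\langle g_w,\nabla\,\cdot\,\rangle$. Let $P_t$ be its semigroup. With the full gradient, the diffusion preserves the Gibbs law $\mu\propto e^{-F/\tau}\,d\mathrm{vol}$ and has a spectral gap $\lambda_*>0$.

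**Theorem 4.1** (Exact Gibbs law under truncation). *Let $w$ be a mirror mask with $\bar w=1$. The bias $Z=g_w-g_{\mathrm F}$ satisfies*
$$\langle Z,\nabla F\rangle=0,\qquad \operatorname{div}Z=0 \tag{7}$$
*everywhere on $G$. Langevin training with $g_w$ preserves $\mu$, and*
$$\operatorname{Var}_\mu(P_tf)\le e^{-2\lambda_*t}\operatorname{Var}_\mu(f)\qquad(f\in L^2(\mu)).$$
*Conversely, if $G$ is nonabelian and a mask preserves $\mu$ for every smooth $L$, then it is a mirror mask with $\bar w=1$.*

The theorem applies to $2g_{\mathrm T,C/2}$ and to every periodic completion with $k\ge C/2$. The bias can be much larger than the full gradient, but it only moves parameters along level sets of the loss while preserving volume. By the converse, no rescaling of another proper window works for all tasks. These are continuous-time statements, and finite steps add discretization error.

### 4.2 Why the first-group mask behaves differently beyond two cycles

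The normalized loop of Anonymous (2027) has planar states and parameters $A,B\in\mathbb R^{2\times2}$. With $N(v)=v/\|v\|$ and $e(t)=(\cos t,\sin t)^\top$, it starts from $h_0=e(X)$ and $l_0=e(0)$. Each cycle performs $m$ updates $l\leftarrow N(B(l+h))$, followed by $h\leftarrow N(A(h+l))$. The sample loss is $1-\langle h_C,y\rangle$ for a unit target $y$, and $|X|$ is bounded away from $\pi$.

At $m=\infty$, each low group is replaced by its equilibrium. The first-group mask keeps the full $A$-gradient and applies the window $S_{C-1}$ to $B$. We allow a block weight $\rho\ge0$ on the $A$-gradient. Let $\mathrm{Rot}_\varphi$ denote rotation by $\varphi$.

**Proposition 4.2** (Unstable exact solutions).

(a) *Let $(A,B)=(\alpha\,\mathrm{Rot}_\varphi,\beta\,\mathrm{Rot}_\psi)$, with $\alpha,\beta>0$, $|\psi|<\pi/2$, and $|\varphi-\psi|<\pi$. At $m=\infty$, the $B$-contributions are isometric for every task. Hence the first-group mask never ascends there when $C=2$. For any $C$, counting the last group twice and taking $\rho=1$ gives alignment exactly $\|\nabla F\|^2$ over all eight parameters.*

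(b) *Let $C\ge3$. For every $\alpha,\beta>0$ and $\rho\ge0$, there are an angle $\omega$ and a task for which $\theta_*=(\alpha\,\mathrm{Rot}_\omega,\beta I)$ has zero loss at $m=\infty$ and is linearly unstable for the truncated flow. Every neighborhood of $\theta_*$ contains a ball, independent of $m$, on which the truncated update ascends for all large $m$.*

The critical set of Anonymous (2027) lies in the locus $\varphi+\psi=0$, where all contributions coincide. Off this locus they rotate from cycle to cycle. Part (b) uses a different task and neighborhood, so it is consistent with that paper's shrinking-region theorem. It shows that the same architecture also has ascent regions, at arbitrarily small loss, that persist at every large depth.

## 5 Exact Examples

The following values are computed from the formulas above. We report no experiments.

**Eight cycles.** Theorems 3.2 and 3.3 give these worst angles, in degrees.

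| Cycles kept | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| Plain window | 157.5 | 135 | 157.5 | 90 | 157.5 | 135 | 157.5 |
| Best weighting | 157.5 | 135 | between 112.5 and 120 | 90 | 90 | 90 | 90 |

**Alignment that falls as the window grows.** Take $C=4$ and the planar sequence with $z=e^{-2i\omega}$, where $\omega=\arccos(3/5)$.

| Cycles kept | 1 | 2 | 3 |
|---|---|---|---|
| Cosine with $g_{\mathrm F}$ | $117/125$ | $7/25$ | $-3/5$ |
| $D/\lVert g_{\mathrm F}\rVert^2$ | $39/28$ | $1/2$ | $-11/28$ |

The outer entries of the last row sum to one, as (6) requires. In the normalized loop with $A=2\,\mathrm{Rot}_\omega$, $B=I$, and $\rho=1$, the task in Appendix B.2 has an unstable exact solution with growth rate $252/15625$.

## 6 Related Work

**Descent under truncation.** Aicher et al. (2020) control truncation bias under geometric decay, and Movahedi et al. (2026) bound the omitted Neumann tail at a contractive fixed point. Geng et al. (2021) and Fung et al. (2022) give sufficient conditions for descent in implicit models, involving approximation error or contraction together with conditioning. Schiller & Müller (2026) obtain alignment when a truncated-context gradient exceeds its error bound. The closest work is Anonymous (2027), whose cycle decomposition and normalized model we use. Its equal-contribution condition is the case $R=I$.

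Our results give exact angles and necessary and sufficient conditions, including when the omitted part does not decay and exceeds the full gradient. The hypotheses are not nested, since decay-based bounds also cover sequences that violate (1). Tallec & Ollivier (2017) remove bias by compensating random truncations. Theorem 3.4(d) identifies when expected descent holds without compensation.

**Window length in practice.** Prairie et al. (2026) adopt a half-depth window empirically, and Xiong et al. (2026) study window length under a compute budget. Shalev Merin (2026) measures cycle contributions in language models. They change direction between loops, and in one model the backward signal grows. We have not tested Assumption 2.1 on trained Transformers.

**Mathematical tools.** We use von Neumann's inequality (von Neumann, 1951) and the classical Herglotz expansion of functions with positive real part. At roots of unity, the scalar estimate in Proposition 3.1 reflects the known shape of the set of traces of $SU(n)$ (Kaiser, 2006). For one window it is related to the location of trinomial zeros (Melman, 2012). The integer-moment argument for Theorem 3.4(c) is in the spirit of Helson (1953). Acceleration by a measure-preserving drift is due to Hwang et al. (2005). The new point in Theorem 4.1 is that truncation produces such a drift, and that only mirror masks do so.

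## 7 Conclusion

For non-expansive contributions, the worst effect of truncation on gradient direction is determined by $\gcd(k,C)/C$. Half of the cycles is both the only safe proper window and the shortest window that fixed weights can make safe. On compact groups, it also preserves the stationary law of Langevin training exactly. The precise optimum in Theorem 3.3 remains open when $k<C/2$ does not divide $C$.

# Appendices

## A Proofs for Angles and Safe Masks

We write $\{x\}$ for the fractional part of $x$ and use
$$\operatorname{Arg}(1-e^{2\pi ix})=\pi\{x\}-\pi/2\qquad(x\notin\mathbb Z). \tag{8}$$

### A.1 Proof of the bound for sums of windows

Write $\sum_i k_i=MC$, so $1\le M\le n$. The symbol is
$$\sigma(z)=\frac{P(z)}{1-z^C},\qquad P(z)=\sum_{i=1}^n(1-z^{k_i}).$$

**The scalar bound.** We claim that $|\operatorname{Arg}\sigma|\le\pi-\pi/n$ on the open unit disk. Both $P$ and $1-z^C$ have positive real part there. Thus $\operatorname{Arg}\sigma=\operatorname{Arg}P-\operatorname{Arg}(1-z^C)$ is bounded and harmonic, and extends continuously to all but finitely many boundary points. By the Poisson formula and conjugation symmetry, it suffices to prove the upper bound at those continuity points.

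Let $z=e^{2\pi ix}$ with $P(z)\ne0$ and $y=\{Cx\}\ne0$. Put $\gamma=\pi/n-\pi y$. By (8), we need
$$\operatorname{Arg}P(z)\le\pi/2-\gamma .$$
If $\gamma\le0$, this follows from $\operatorname{Re}P\ge0$. Otherwise $0<\gamma<\pi/2$, and it suffices to show that
$$\operatorname{Re}(e^{i\gamma}P(z))=n\cos\gamma-\sum_i\cos t_i\ge0, \tag{9}$$
where $t_i\in[-\pi,\pi]$ represents $2\pi k_ix+\gamma$ modulo $2\pi$. These angles satisfy
$$\sum_i t_i\equiv2\pi My+n\gamma=\pi+\pi y(2M-n)\pmod{2\pi}.$$
Since $|2M-n|\le n$, the right side is at distance at least $\pi-\pi yn=n\gamma$ from $2\pi\mathbb Z$. Hence $\sum_i|t_i|\ge n\gamma$.

Choose $0\le s_i\le|t_i|$ with $\sum_i s_i=n\gamma<\pi$. Then $\cos t_i\le\cos s_i$. On the simplex $\{s\ge0:\sum_i s_i=n\gamma\}$, averaging two unequal coordinates strictly increases $\sum_i\cos s_i$. This follows from
$$\cos s+\cos s'=2\cos\tfrac{s+s'}2\cos\tfrac{s-s'}2,\qquad s+s'<\pi .$$
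The maximum is therefore $n\cos\gamma$. This proves (9) and the claim.

**The operator bound.** Put $\delta=\pi/n\le\pi/2$. For $s>0$, the distance from $-s$ to the sector $|\operatorname{Arg}|\le\pi-\delta$ is $s\sin\delta$. So $f=1/(\sigma+s)$ is holomorphic on the disk and bounded by $1/(s\sin\delta)$.

Von Neumann's inequality states that $\|f(R)\|\le\sup_{|z|<1}|f(z)|$ for every bounded holomorphic $f$ on the disk and every Hilbert-space operator with $\|R\|<1$. Since $f\cdot(w+sS_C)=S_C$, applying it to $u_j=R^ju_0$ gives
$$\|g_w+sg_{\mathrm F}\|\ge s\sin\delta\,\|g_{\mathrm F}\|\qquad(s>0). \tag{10}$$
Both sides are continuous in $R$, so (10) also holds when $\|R\|=1$.

Suppose the angle between $g_{\mathrm F}$ and $-g_w$ were $\delta'<\delta$. Choose $s>0$ so that $-g_w/s$ is the projection of $g_{\mathrm F}$ onto the line through $g_w$. Then $\|g_{\mathrm F}+g_w/s\|=\sin\delta'\,\|g_{\mathrm F}\|$, contradicting (10). This proves Proposition 3.1. ∎

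### A.2 Proof of the exact angle

Let $d=\gcd(k,C)$. Proposition 3.1, applied to $n=C/d$ copies of $k$, gives the upper bound in (3).

For the lower bound, choose an integer $l$ with $kl\equiv-d\pmod C$. Let $z=e^{2\pi ix}$ and $x\downarrow l/C$. Then $\{Cx\}\to0$ and $\{kx\}\to1-d/C$. By (8),
$$\operatorname{Arg}\frac{1-z^k}{1-z^C}=\pi(\{kx\}-\{Cx\})\longrightarrow\pi(1-d/C).$$
By (2), planar rotations approach the bound. By continuity, so do points strictly inside the disk. Finally, the bound is at most $\pi/2$ exactly when $d\ge C/2$. For $k<C$, this means $k=C/2$. This proves Theorem 3.2. ∎

### A.3 Proof of the reweighting bounds

The periodic completion is a sum of $\lceil C/k\rceil\ge2$ windows of total length $C$. Proposition 3.1 gives its upper bound.

Now let $w\ne0$ have degree at most $k-1<C-1$. Its symbol has a simple pole on the unit circle. Approaching this pole from all directions inside the disk produces an open half-circle of limiting arguments. Hence $\Theta(w)\ge\pi/2$.

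For the other lower bound, we may assume $\Theta(w)<\pi$. Then $\sigma_w$ takes no negative real value in the disk. By the open mapping theorem it has no zero there either. So $\operatorname{Arg}\sigma_w$ is continuous on the disk and vanishes on $(0,1)$, and every root $a$ of $w$ satisfies $|a|\ge1$. Along $z=re^{it}$ with $0<r<1$,
$$\frac{d}{dt}\arg w(z)=\sum_a\operatorname{Re}\frac{z}{z-a}=\sum_a\Big(\frac12+\frac{|z|^2-|a|^2}{2|z-a|^2}\Big)\le\frac{k-1}2 .$$
For $0<t<2\pi/C$, equation (8) gives $\operatorname{Arg}S_C(re^{it})\to(C-1)t/2$ as $r\uparrow1$. Therefore
$$\limsup_{r\uparrow1}\operatorname{Arg}\sigma_w(re^{it})\le-(C-k)t/2 .$$
Letting $t\uparrow2\pi/C$ yields $\Theta(w)\ge\pi(1-k/C)$. This proves Theorem 3.3. ∎

### A.4 Proof of the classification

**The mirror condition is necessary.** Suppose $D_w\ge0$ for all planar rotations $z=e^{2it}$. By (2),
$$D_w=\frac{\sin Ct}{\sin t}\,p(t),\qquad p(t)=\sum_jw_j\cos\big((2j-C+1)t\big)=e^{-i(C-1)t}\,\tilde w(z),$$
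where $\tilde w_j=(w_j+w_{C-1-j})/2$. The first factor changes sign at $t=\pi l/C$ for $1\le l<C$, so $p$ vanishes there. Thus $\tilde w$ vanishes at all $C-1$ roots of $S_C$. Its degree is at most $C-1$, so $\tilde w=\bar wS_C$. Taking $z=1$ gives $\bar w\ge0$.

**An identity for arbitrary contributions.** For $1\le l\le\lfloor C/2\rfloor$, let $s_l$ be the mask with entries $\sin(\pi l(2j+1)/C)$. These masks are nonzero and change sign under $j\mapsto C-1-j$. They are orthogonal because they have distinct discrete Fourier frequencies $\pm l$. They therefore form a basis of the antisymmetric masks, which justifies (5).

Put $\zeta=e^{2\pi il/C}$ and
$$H_\zeta(z)=\frac{\zeta+z}{\zeta-z}=1+2\sum_{n\ge1}\zeta^{-n}z^n .$$
The product $S_CH_\zeta$ is a polynomial of degree $C-1$ with coefficients $1+2\sum_{n=1}^j\zeta^{-n}$. By the Dirichlet kernel formula, their real parts are $(s_l)_j/\sin(\pi l/C)$. In particular,
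$$\sigma_{s_l}=\tfrac12\sin(\pi l/C)\,(H_\zeta+H_{\bar\zeta}). \tag{11}$$

Let $a^{(l)}$ be the coefficient vector of the polynomial $S_C(z)/(\zeta-z)$. Set $v=\sum_ja^{(l)}_ju_j$ and $v'=\sum_ja^{(l)}_ju_{j+1}$. Then $g_{\mathrm F}=\zeta v-v'$ is real, and $g_{s_l}=\sin(\pi l/C)\operatorname{Re}(\zeta v+v')$. Moreover,
$$\operatorname{Re}\langle\zeta v-v',\zeta v+v'\rangle=\|v\|^2-\|v'\|^2=Q(a^{(l)}).$$
Every mirror mask therefore satisfies
$$D_w=\bar w\|g_{\mathrm F}\|^2+\sum_lb_l\sin(\pi l/C)\,Q(a^{(l)}). \tag{12}$$
This identity does not use Assumption 2.1.

**Parts (a) and (b).** The first step and (12) prove (a) and the sufficiency in (b). If $w$ is safe, it is a mirror mask with $\bar w\ge0$, and $\operatorname{Re}\sigma_w\ge0$ on the disk. As $r\uparrow1$, $H_\zeta(r\zeta)=(1+r)/(1-r)\to\infty$, while kernels with other poles stay bounded. Equation (11) then forces $b_l\ge0$.

**Part (c).** A nonconstant binary mirror mask has $\bar w=1/2$. If it is safe, (11) gives
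$$\sigma_w=\tfrac12+\tfrac12\int H_\zeta\,d\nu(\zeta)$$
for a nonnegative measure $\nu$ on the $C$-th roots of unity other than $1$. Since $\sigma_w(0)=w_0\in\{0,1\}$, the measure has mass one. Hence
$$\sigma_w(z)=\sum_{n\ge0}\nu_nz^n,\qquad\nu_n=\int\zeta^{-n}\,d\nu .$$
These coefficients are integers, because $1/S_C=(1-z)/(1-z^C)$ has integer coefficients. So $\nu_n\in\{0,\pm1\}$, and $\nu_C=1$.

Let $d$ be the least positive index with $\nu_d\ne0$. Since $|\nu_d|=1$, we have $\zeta^{-d}=\nu_d$ on the support of $\nu$. Thus $\nu_{n+d}=\nu_d\nu_n$, and $\sigma_w=1/(1-\nu_dz^d)$. The symbol is finite at $z=1$, so $\nu_d=-1$. Then $\nu_C=1$ forces $2d\mid C$, and $w=S_C/(1+z^d)$ is the stated mask.

Conversely, this mask has $g_{\mathrm F}=(I+R^d)g_w$. Hence $D_w=\|g_w\|^2+\langle R^dg_w,g_w\rangle\ge0$.

**Part (d).** The expected mask is $w_j=\Pr(K>j)$. Taking successive differences turns the mirror condition into $\Pr(K=k)=\Pr(K=C-k)$ for $0<k<C$. The conditions $b_l=\langle w,s_l\rangle/\|s_l\|^2\ge0$ then hold automatically, because for every $k$,
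$$\sum_{j<k}\sin\frac{\pi l(2j+1)}C=\frac{\sin^2(\pi lk/C)}{\sin(\pi l/C)}\ge0 .$$
This proves Theorem 3.4. Choosing $K$ uniformly from $\{k,C-k\}$ gives (6). ∎

## B Proofs for Training Dynamics

### B.1 Proof of the exact Gibbs law

Identify a tangent vector at $W$ with the Lie-algebra element $E$ generating the curve $e^{tE}W$. Write $\mathrm{Ad}=\mathrm{Ad}_W$, which is orthogonal. The untied objective is $\Phi(W_1,\dots,W_C)=L(W_C\cdots W_1)$.

**Orthogonality.** Perturbing copy $i$ changes $W^C$ to $\exp(t\,\mathrm{Ad}^{C-i}E)W^C$. Hence $u_j=\mathrm{Ad}^{-j}\lambda$, where $\lambda$ is the gradient of $L$ at $W^C$. These contributions are isometric. Theorem 3.4(a) gives $\langle Z,\nabla F\rangle=0$.

**Divergence.** Let $(E_a)$ be an orthonormal basis of the Lie algebra. The corresponding right-invariant fields form an orthonormal frame. They have zero divergence because their flows are isometries. If $E_a^{(i)}$ denotes differentiation in copy $i$, the chain rule gives
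$$\operatorname{div}c_i=\sum_{j=1}^C\Gamma_{ij},\qquad\Gamma_{ij}=\sum_aE_a^{(j)}E_a^{(i)}\Phi(W,\dots,W).$$
Derivatives in different copies commute, so $\Gamma_{ij}=\Gamma_{ji}$.

Define the bilinear form $\mathcal B(E,E')=\partial_s\partial_tL(e^{sE}e^{tE'}W^C)|_{s=t=0}$. For $i\ge j$,
$$\Gamma_{ij}=\sum_a\mathcal B(\mathrm{Ad}^{C-i}E_a,\mathrm{Ad}^{C-j}E_a)=\sum_a\mathcal B(E_a,\mathrm{Ad}^{i-j}E_a).$$
The second equality holds because $(\mathrm{Ad}^{C-i}E_a)$ is another orthonormal basis. Thus $\Gamma_{ij}$ depends only on $|i-j|$, and $\operatorname{div}c_i=\operatorname{div}c_{C+1-i}$. The coefficients of $Z=\sum_j(w_j-1)u_j$ change sign under this reflection, so $\operatorname{div}Z=0$.

**Invariance and rate.** The masked generator is the full-gradient generator minus differentiation along $Z$. It therefore preserves $\mu$ exactly when $\operatorname{div}(e^{-F/\tau}Z)=0$, that is, when
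$$\tau\operatorname{div}Z=\langle Z,\nabla F\rangle. \tag{13}$$
Both sides vanish by (7). For smooth $f$ we also have $\int f\,Zf\,d\mu=\frac12\int Z(f^2)\,d\mu=0$. The Poincaré inequality defining $\lambda_*$ now gives
$$\frac d{dt}\operatorname{Var}_\mu(P_tf)=-2\tau\int\|\nabla P_tf\|^2d\mu\le-2\lambda_*\operatorname{Var}_\mu(P_tf).$$
Grönwall's inequality and density in $L^2(\mu)$ prove the rate.

**Converse.** Suppose (13) holds for every smooth $L$. Replacing $L$ by $-L$ negates its left side and preserves its right side, so both vanish. Thus $D_w=\|g_{\mathrm F}\|^2$ for all $W$ and $\lambda$.

A nonabelian compact connected group has a root plane in its Lie algebra, on which a maximal torus acts by rotations through every angle. All planar rotations therefore occur as contribution sequences. The first step of Appendix A.4 shows that $w$ is a mirror mask, and $z=1$ gives $\bar w=1$. This proves Theorem 4.1. ∎

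### B.2 Proof for the normalized model

We use the angular coordinates of Anonymous (2027). For $|l-h|<\pi$, we have $N(e(l)+e(h))=e((l+h)/2)$. Write nearby parameters as $A=\alpha\,\mathrm{Rot}_\varphi e^U$ and $B=\beta\,\mathrm{Rot}_\psi e^V$, where
$$U=u_II+u_R\begin{pmatrix}0&-1\\1&0\end{pmatrix}+u_T\begin{pmatrix}0&1\\1&0\end{pmatrix}+u_S\begin{pmatrix}-1&0\\0&1\end{pmatrix},$$
and likewise for $V$. Set $\xi_U=u_T+iu_S$. To first order, $e^U$ changes an angle $t$ by
$$\eta_U(t)=u_R+\operatorname{Re}(\overline{\xi_U}\,e^{2it}).$$
At $U=V=0$, the Frobenius metric on the two blocks is $2\alpha^2$ and $2\beta^2$ times the coordinate metric.

**Part (a).** At the low equilibrium, the midpoint $t=(l+h)/2$ solves $t=h+\psi+\eta_V(t)+O(\|V\|^2)$. With $\omega=\varphi+\psi$, the cycle map is therefore
$$h\mapsto h+\omega+\eta_U(h+\psi)+\eta_V(h+\psi)+O(\|(U,V)\|^2).$$
Its state derivative at $U=V=0$ is one. Put $Y=X+\psi+(C-1)\omega$ and $z=e^{-2i\omega}$, and let $r$ be the sine of the output angle minus the target angle. In the coordinates $(u_R,\xi)$ of either block, the derivative contributed at lag $j$ is
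$$(\mathbb E r,\ z^jb),\qquad b=\mathbb E[re^{2iY}]. \tag{14}$$
The scale coordinate contributes zero. The sequence (14) is isometric. The remaining claims follow from Theorem 3.4(a) and the exactness of the $A$-gradient.

**Part (b): instability.** Set $\psi=0$. Let $X$ be uniform on $[-\pi/2,\pi/2]$, with target $e(X+C\omega)$. The loss vanishes at $\theta_*$, and $\mathbb Ee^{2iY}=\mathbb Ee^{4iY}=0$. With $\xi=\xi_U+\xi_V$, we have to first order
$$r=C(u_R+v_R)+\operatorname{Re}\big(\bar\xi\,S_C(z)e^{2iY}\big),\qquad b=\tfrac12\,\overline{S_C(z)}\,\xi .$$
Because the residual vanishes at $\theta_*$, changes in the Jacobians and metric affect the update only at second order. By (14), the linearized truncated flow satisfies the closed equation
$$\dot\xi=-\tfrac14|S_C(z)|^2\Lambda\,\xi,\qquad\Lambda=\frac\rho{\alpha^2}+\frac{S_{C-1}(z)}{\beta^2S_C(z)} . \tag{15}$$
Here
$$\operatorname{Re}\Lambda=\frac\rho{\alpha^2}+\frac{\cos\omega\,\sin((C-1)\omega)}{\beta^2\sin C\omega}.$$
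For $C\ge3$, this tends to $-\infty$ as $\omega\downarrow\pi/C$. Fix $\omega\in(\pi/C,\pi/(C-1))$ with $\operatorname{Re}\Lambda<0$. Equation (15) then gives an eigenvalue with positive real part.

**Part (b): persistent ascent.** Perturb only $\xi_V=\xi$. The limiting alignment over both blocks is
$$\tfrac18|S_C(z)|^4\operatorname{Re}\Lambda\,|\xi|^2+O(|\xi|^3).$$
This is negative for small $\xi\ne0$. By continuity, it is negative on a closed parameter ball that can be placed arbitrarily close to $\theta_*$.

It remains to pass to finite $m$. Near $\theta_*$, a low update acts on the gap $l-h$ as a $C^2$-small perturbation of multiplication by $1/2$. It is therefore a uniform contraction of $[-3\pi/4,3\pi/4]$, with some factor $q<1$. The first gap is $-X$, and for large $m$ later groups start near $-\omega$. Every group thus starts in this interval.

After $j$ low updates, the distance to equilibrium is $O(q^j)$. Subtracting the differentiated equilibrium equation from the differentiated update shows that the first-derivative error obeys $\epsilon_{j+1}\le q\epsilon_j+O(q^j)$. Both errors tend to zero uniformly. Composing the $C$ cycles gives uniform convergence of the full and truncated gradients on the ball. The alignment is therefore negative throughout the ball for all large $m$. This proves Proposition 4.2. ∎
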